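# Brief Reconnections to the Utility Grid Can Drive PI+Reset Marginal Cost Consensus Away from the Electricity Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Chen, Qi and Chen recently proposed a proportional integral (PI) consensus controller with local resets for the marginal costs (MCs) of a battery network with a switching utility grid (UG). This article asks whether the MC loop tolerates repeated switching.

We first omit the power mismatch feedback. For every ratio of the two gains, every integer $\tau\ge1$ and all sufficiently small gains with that ratio, we construct a very large undirected unit-weight network on which both modes converge exponentially. Yet if this network is at a consensus other than the price, a connection of at most $\tau$ steps followed by islanding leads to a consensus *farther* from the price. Repeating such connections with sufficiently long pauses makes the MCs diverge. With weighted links this happens for every pair of positive gains, so no choice of gains and dwell time is safe for all networks.

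For all but countably many of the small gains, and for bounded pauses, the divergence survives small initial disagreement and small mismatch feedback. Conversely, without mismatch feedback, explicit network-dependent gain bounds give price tracking under every switching signal that connects infinitely often.

## I. Introduction

### A. Background

Economic dispatch (ED) of a battery energy storage system (BESS) network can be carried out by consensus on MCs. When the network is connected to a UG, a few flexible agents observe the electricity price, and the consensus value should equal that price. When the network is islanded, the price is not observed. Chen and Li [1] treat both modes with a proportional protocol.

Zhang et al. [2] replace this protocol by a PI controller in which each agent clears its integrator when its own error changes sign, a device that goes back to Clegg [3], [4]. The same controller keeps running when the UG switch changes position. It is therefore natural to ask what happens when the switch operates again and again.

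### B. Literature Review and Motivation

The related work falls into two groups.

*1) On reset consensus.* Continuous-time reset controllers for networks appear in [5], and for MC consensus in [6]. Discrete-time PI+Reset schemes are studied for the grid-connected mode in [7] and for the islanded mode in [8]. The closest work is [2], which joins the two modes. Its MC convergence statements concern a fixed position of the switch, and its switching simulation contains one disconnection and one reconnection.

*2) On switching.* Switching between stable systems can cause instability, and a long dwell time is the classical remedy [9]. First-order consensus is a well-known exception. Each agent stays in the convex hull of the values it observes, so an intermittently connected leader cannot repel the network [10], [11].

A reset controller seems to belong to this exception, because each agent always moves toward the average of the values it observes. In continuous time this does preserve the convex hull. In discrete time an agent may pass its target, but only by a single step, which is short when the gains are small. This suggests the following question, which we have not found in the literature.

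> With small enough gains, can a temporary connection to the UG ever move the consensus away from the price?

We show that it can. Motion against an applied bias is known in statistical physics as absolute negative mobility [12]. Here it is deterministic and comes from the reset rule.

### C. Statement of Contribution

1. For every gain ratio, we construct networks on which short connections increase the price error, and repeated connections cause divergence (Theorem 1). The gains can be an arbitrarily small fraction of what is allowed for each fixed mode. Mismatch feedback is omitted in this result.
2. For generic gains and bounded pauses, the divergence persists under small initial disagreement and small mismatch feedback (Theorem 2).
3. Without mismatch feedback, every fixed network has an explicit range of gains that is safe under arbitrary switching (Theorem 3).

### D. The Organization of This Article

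Section II gives the model. Section III contains the construction and the proofs. Section IV compares the scheme with related controllers, and Section V concludes.

## II. Preliminaries

### A. The MC Loop of A BESS Network with A Switching UG

There are $n\ge2$ agents on a connected undirected graph with unit weights and Laplacian $L$. The diagonal $0/1$ matrix $B\ne0$ marks the flexible agents, and $H=L+B$. The price $\rho$ is constant. Step $k$ is *closed* if $g_k=1$ and *open* if $g_k=0$. The improved MC controller of [2] is

$$\xi^k=L\lambda^k+g_kB(\lambda^k-\rho\mathbf 1)-\sigma^k\Delta\hat P_a^k,\qquad \lambda^{k+1}=\lambda^k-h_1\xi^k-h_2\nu^k,$$

where $h_1,h_2>0$ and $\sigma^k\Delta\hat P_a^k$ is the mismatch feedback. We use the agent-level reset rule, with time indices as in [8, (3b)]. It sets $\nu_i^k=\nu_i^{k-1}+\xi_i^k$ if $\xi_i^{k-1}\xi_i^k>0$, and $\nu_i^k=\xi_i^k$ otherwise.

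Put

$$h=h_1+h_2,\quad \epsilon=h_2/h,\quad x=\lambda-\rho\mathbf 1,\quad s=-h\xi,\quad m=h(\xi-\nu),\quad f^k=h\sigma^k\Delta\hat P^k_a .$$

The loop becomes

$$s^k=-h(L+g_kB)x^k+f^k,\qquad u^k=s^k+\epsilon m^k,\qquad x^{k+1}=x^k+u^k, \tag{1}$$

$$m_i^{k+1}=\begin{cases}m_i^k+s_i^k,& s_i^ks_i^{k+1}>0,\\ 0,&\text{otherwise.}\end{cases} \tag{2}$$

In the second case agent $i$ *resets at time* $k+1$. Initially each $m_i$ is zero or has the sign of $s_i$, and (2) preserves this property. Hence $u_i$ has the sign of $s_i$, and $|u_i|=|s_i|+\epsilon|m_i|$. Multiplying $(x,m,f)$ by a nonzero real number maps trajectories to trajectories.

The Euclidean norm is written $|\cdot|$, and $C$ denotes a positive constant that may change from line to line.

### B. Control Objectives

We treat $f$ as an input and do not analyze the mismatch estimator. For $f=0$, the natural objective is that $x^k$ stay bounded under every switching signal and tend to zero whenever infinitely many steps are closed.

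**Definition 1.** A state is *$\delta$-near* $c\neq0$ if $|x-c\mathbf 1|_\infty+|m|_\infty\le\delta|c|$.

### C. Graph Theory

Eigenvalues are ordered as $\eta_1\le\dots\le\eta_n$. Thus $\eta_2(L)>0$ and $\eta_1(H)>0$.

A *class network* consists of finitely many classes $I$, rational masses $\mu_I>0$, and symmetric conductances $w_{II'}\ge0$ between distinct classes that form a connected graph. Its matrix is given by

$$(Gv)_I=\mu_I^{-1}\sum_{I'}w_{II'}(v_I-v_{I'}).$$

This matrix is self-adjoint and positive semidefinite for $\langle v,v'\rangle=\sum_I\mu_Iv_Iv'_I$. We realize class networks by the standard device of equitable partitions [13].

**Lemma 1.** Fix a class network and $\delta>0$. For every sufficiently small $h$ there is a connected unit-weight graph, partitioned into classes of sizes proportional to the $\mu_I$, with the following property. After each nonzero conductance is changed by at most $\delta$, the matrix $hL$ acts on class-constant vectors as $G$, and agents of class $I$ have degree $G_{II}/h$.

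*Proof.* Choose $Q$ so that all $Q\mu_I$ are integers. Put $e_{II'}=\lfloor w_{II'}/(hQ\mu_I\mu_{I'})\rfloor$ and take an integer $M\ge\max e_{II'}$. The agents are the triples $(I,\alpha,t)$ with $1\le\alpha\le Q\mu_I$ and $t\in\mathbb Z_M$. Join $(I,\alpha,t)$ and $(I',\alpha',t')$ when $t+t'\in\{1,\dots,e_{II'}\}$ modulo $M$.

Each agent of class $I$ has $Q\mu_{I'}e_{II'}$ neighbors in class $I'$. This gives the conductance $hQ\mu_I\mu_{I'}e_{II'}$, which tends to $w_{II'}$ as $h\to0$. When $e_{II'}\ge2$, the paths $(I,\cdot,t)\sim(I',\cdot,1-t)\sim(I,\cdot,t+1)$ connect all agents of the two classes. ∎

## III. PI+Reset Consensus under Repeated UG Switching

We first show that each mode converges when used alone. We then tune single agents so that they reach their targets at prescribed times, and assemble them into a network with a reversed response. The last two subsections give the switching results.

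### A. Analysis of The Two Fixed Modes

Let $G$ be self-adjoint for a weighted inner product as above, with spectrum in $[0,2)$. A *weak trajectory* of $G$ satisfies $s^k=-Gx^k$ and $x^{k+1}=x^k+s^k+\epsilon m^k$, and for all $i,k$ one of the following holds:

- $m_i^{k+1}=0$;
- $m_i^{k+1}=m_i^k+s_i^k$, and $m_i^k,s_i^k,s_i^{k+1}$ are all nonnegative or all nonpositive.

Fixed-mode trajectories of (1)–(2) with $f=0$ are weak trajectories. So are pointwise limits of fixed-mode trajectories as $f\to0$. Define

$$z=(s,m),\qquad E=2\langle x,Gx\rangle-\langle s,s\rangle+\epsilon\langle m,m\rangle\ge0 .$$

**Lemma 2.** Along a weak trajectory,

$$E^k-E^{k+1}\ge\frac{\epsilon(1-\epsilon)}2\sum_i\mu_i\big[(s_i^k+s_i^{k+1})^2+(m_i^{k+1}-m_i^k)^2\big]. \tag{3}$$

*Proof.* Write $+$ for the next time and put $v=s+s^+$. The increment of $\langle x,Gx\rangle$ is $-\langle u,v\rangle$. Thus agent $i$ contributes to $E^+-E$ the amount $\mu_i$ times

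$$-v_i^2+\epsilon\big[(m_i^+)^2-m_i^2-2m_iv_i\big].$$

If $m_i^+=0$, this is minus a quadratic form in $(v_i,m_i)$ with determinant $\epsilon(1-\epsilon)$ and trace $1+\epsilon$. The smaller eigenvalue of that form is at least $\epsilon(1-\epsilon)/2$.

In the other case it equals $-v_i^2+\epsilon(s_i^2-2m_is_i^+)\le-(1-\epsilon)v_i^2$, and $(m_i^+-m_i)^2=s_i^2\le v_i^2$. ∎

**Lemma 3.** Suppose $h\eta_n(H)<2$. There are $C$ and $\varrho<1$ such that

$$|z^k|+|x^k-x^\infty|\le C\varrho^k|z^0| \tag{4}$$

holds in each of the following cases:

1. for every weak trajectory of $hH$, with $x^\infty=0$;
2. for every weak trajectory of $hL$ with $\min_im_i^0\le0\le\max_im_i^0$, with $x^\infty$ a multiple of $\mathbf 1$.

The sign condition in case 2 persists in time. It is automatic for open steps of (1)–(2) with $f=0$.

*Proof.* In case 2 the entries of $s^k$ sum to zero, which gives the last assertion. If all $m_i^{k+1}$ are positive, then all $s_i^k\ge0$, so $s^k=0$ and $m^k=m^{k+1}$. The same holds with signs reversed. Hence the sign condition persists, and in both cases $|m^k|\le C|Gm^k|$.

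Put $D_k=|s^k+s^{k+1}|^2+|m^{k+1}-m^k|^2$. We have

$$s^k+s^{k+1}=(2I-G)s^k-\epsilon Gm^k. \tag{5}$$

Subtracting (5) at consecutive times bounds $|s^{k+1}-s^k|^2$ by $C(D_k+D_{k+1})$. The same bound follows for $|s^k|^2$ and then, by (5), for $|m^k|^2$. Therefore

$$|z^k|^2\le C(D_k+D_{k+1}). \tag{6}$$

By (3), $\sum_{j\ge k}|z^j|^2\le CE^k\le C|z^k|^2$ for every $k$. These tail sums thus shrink by a fixed factor at each step. Summing the increments of $x$ gives (4). ∎

### B. Analysis of A Single Tuned Agent

For $d\ge0$ define $p_k=p_k(d)$ by

$$p_0=1,\quad S_0=0,\qquad p_{k+1}=p_k-d(p_k+\epsilon S_k),\qquad S_{k+1}=S_k+p_k .$$

This is the normalized error of an agent that starts with no memory and approaches a fixed target without resetting.

**Lemma 4.** For every integer $N\ge1$ there is $d(N)\in(0,1/(\epsilon N)]$ at which

$$p_0>p_1>\dots>p_N=0,\qquad -1\le p_{N+1}<0,\qquad \partial p_N/\partial d<0 .$$

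*Proof.* We have $p_k(0)=1$ and $p_1(1)=0$. Let $d(N)$ be the least $d>0$ at which one of $p_1,\dots,p_N$ vanishes. All of them are nonnegative there. Since $p_k=0$ forces $p_{k+1}=-d\epsilon S_k<0$, only $p_N$ vanishes.

For $k<N$, the decrement $p_k-p_{k+1}$ is at least $d\epsilon$ and at least $dp_k$. Summing gives $Nd\epsilon\le1$ and $dS_N\le1$, and the latter bounds $|p_{N+1}|$.

Finally, $R_k=S_k/p_k$ satisfies $R_{k+1}=(R_k+1)/(1-d-d\epsilon R_k)$ for $k<N-1$. By induction $\partial R_k/\partial d\ge0$. In the product $p_N=p_{N-1}(1-d-d\epsilon R_{N-1})$, the first factor is positive, and the second vanishes with derivative at most $-1$. ∎

We will use the following superposition formula. Suppose an agent obeys $s^{k+1}=s^k-du^k+\varphi^k$ and resets at time $k_0$. Up to and including its next reset time,

$$s^{k_0+i}=s^{k_0}p_i+\sum_{l=1}^i\varphi^{k_0+l-1}p_{i-l}. \tag{7}$$

For $d=d(N)$ and $i=N$ the first term vanishes. An arbitrarily small $\varphi$ then decides whether the agent resets or overshoots by a full step.

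### C. A Network with A Reversed Response

Fix $\epsilon\in(0,1)$, $\kappa\in(0,1]$ and an integer $\tau\ge1$. The network has a *hub* class $0$, *relay* classes $1,\dots,J$, and a *pacer* class $J+1$. All agents outside the hub are flexible.

The pacer will make each relay overshoot once. The overshoot of relay 1 charges the hub's integrator in the direction away from the price. The later relays are too light to matter as forces. Their successive overshoots only keep the hub's error from changing sign, so the stored charge acts for as long as we wish.

**Parameters.** Choose an integer $N_1\ge\max\{\tau,4/(\epsilon\kappa)\}$. For a number $J$ specified below, put

$$N_j=2^{j-1}N_1\ \ (j\le J),\qquad K=2^JN_1,\qquad N_{J+1}=K+1,\qquad d_j=d(N_j)\le\kappa/4 .$$

For $1\le a\le\tau$ and $-a\le k\le K$, with $p_i=p_i(d_j)$, define

$$y_j^k=\begin{cases}-(1-p_{k+a}),&-a\le k\le0,\\ -(1-p_a)\,p_k,&0\le k\le N_j,\\ (1-p_a)\,|p_{N_j+1}|\,p_{k-N_j-1},&N_j<k\le2N_j,\\ 0,&k>2N_j.\end{cases} \tag{8}$$

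Then $|y_j^k|\le1$. For $j\le J$, let $\beta_j>0$ be the minimum of $y_j^k$ over $N_j<k\le2N_j$ and $1\le a\le\tau$. Since $\beta_1$ does not depend on $J$, we can fix $J$ so that

$$\tfrac12\epsilon\beta_1(K-N_1)\ge19N_1^2+2. \tag{9}$$

Choose rational masses $\mu_1=1$ and $0<\mu_{j+1}\le\beta_j\mu_j/4$ for $j\le J$. Then $\sum_{i>j}\mu_i\le\beta_j\mu_j/3$. In the window $N_j<k\le2N_j$, the signals $y_i^k$ with $i<j$ vanish. Hence $Y^k=\sum_{j=1}^{J+1}\mu_jy_j^k$ satisfies

$$|Y^k|\le\tfrac43\quad(-a\le k\le K),\qquad Y^k\ge\tfrac23\beta_j\mu_j\quad(N_j<k\le2N_j,\ j\le J). \tag{10}$$

These windows cover $N_1<k\le K$.

For a small rational $\theta>0$, set $\mu_0=\theta^{-2}$ and

$$w_{0j}=\mu_jd_j-\theta,\quad w_{j,J+1}=\theta\quad(1\le j\le J),\qquad w_{0,J+1}=\mu_{J+1}(d_{J+1}+\sqrt\theta).$$

All other conductances are zero. Apply Lemma 1 with tolerance $\theta^2$, taking also $h\le\theta^2$. For small $\theta$, the flexible agents form a fraction at most $\kappa$ of the network, and

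$$h\eta_n(H)\le2\max_IG_{II}+h\le\kappa .$$

**The experiment.** Let $f=0$. Close the switch at steps $-a,\dots,-1$ and keep it open from step $0$ on. Start at time $-a$ from a class-constant state that is $h\theta^3$-near $1$. The trajectory remains class-constant.

For the rest of this subsection we index by classes, write $x=\mathbf 1+hq$, and divide $s,m,u$ by $h$. Then $q^{k+1}=q^k+u^k$ and

$$s^k=-Gq^k-g_kB(\mathbf 1+hq^k).$$

Constants, including those in $O(\cdot)$, depend only on $\epsilon,\kappa,\tau$.

**Lemma 5.** For sufficiently small $\theta$,

$$q_0^{K+1}\ge2\theta^2,\qquad m_0^{K+1}\ge0,\qquad |z^{K+1}|=O(\sqrt\theta).$$

*Proof.* On the fixed horizon $-a\le k\le K+1$, all variables are $O(1)$ whatever the resets are. The hub's row of $G$ is $O(\theta^2)$, so $s_0$, $m_0$ and $q_0$ are $O(\theta^2)$.

*Closed steps.* For $j\ge1$ we have $s_j=-1-d_jq_j+O(\sqrt\theta)$. By induction, $s_j^{-a+i}=-p_i(d_j)+O(\sqrt\theta)<0$ for $0\le i<a$, with no reset. Opening the switch gives $s_j^0=1-p_a(d_j)+O(\sqrt\theta)>0$. Thus every flexible agent resets at time $0$.

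*The pacer.* In open steps, $s_{J+1}=-(d_{J+1}+\sqrt\theta)q_{J+1}+O(\theta)$. By (7),

$$s_{J+1}^k=s_{J+1}^0\,p_k(d_{J+1}+\sqrt\theta)+O(\theta).$$

For $0\le k\le K$ this is bounded below by a positive constant, and so is $u_{J+1}^k$. At $k=K+1$ it is negative and of order $\sqrt\theta$, because $\partial p_{K+1}/\partial d<0$. The pacer therefore resets at time $K+1$ with error $O(\sqrt\theta)$.

*The relays.* For $1\le j\le J$, in open steps, $s_j=-d_jq_j+(\theta/\mu_j)q_{J+1}+O(\theta^2)$. So (7) applies with $d=d_j$ and

$$\varphi^k=(\theta/\mu_j)\,u_{J+1}^k+O(\theta^2).$$

For $0\le k\le K$, this perturbation is $O(\theta)$ and strictly positive.

Take $k_0=0$ in (7). The error $s_j^k$ is positive for $0\le k\le N_j$, where positivity at $k=N_j$ comes from $\varphi>0$. Next, $s_j^{N_j+1}=s_j^0p_{N_j+1}+O(\theta)<0$, and the relay resets.

Now take $k_0=N_j+1$. The error is negative through time $2N_j$. At time $2N_j+1$ the first term of (7) vanishes, so the error is positive and $O(\theta)$. The relay resets again. From then until time $K+1$, both $s_j$ and $m_j$ remain $O(\theta)$ whatever further resets occur.

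We have shown that $|z^{K+1}|=O(\sqrt\theta)$, and that $d_jq_j^k=y_j^k+O(\sqrt\theta)$ for $j\ge1$ and $k\le K$.

*The hub.* It follows that $s_0^k=\theta^2(Y^k+O(\sqrt\theta))$. By (10), $|s_0^k|\le2\theta^2$. There are at most $3N_1$ steps with $-a\le k\le N_1$, and in each of them $|u_0^k|\le6N_1\theta^2+\theta^3$. Hence $q_0^{N_1+1}\ge-19N_1^2\theta^2$.

Also by (10), $s_0^k>0$ for $N_1<k\le K$, and $s_0^{N_1+1}\ge\beta_1\theta^2/2$. This first positive error stays in the hub's memory throughout the window. Therefore $u_0^k\ge\epsilon\beta_1\theta^2/2$ for $N_1<k\le K$, and $m_0^{K+1}\ge0$. Now (9) gives $q_0^{K+1}\ge2\theta^2$. ∎

It remains to show that the later motion cannot undo this displacement. We need a decay estimate that is uniform as the hub becomes heavy.

**Lemma 6.** For sufficiently small $\theta$, $q^k\to q^\infty\mathbf 1$ with $q^\infty\ge\theta^2$.

*Proof.* For every vector $v$ and every $j\ge1$,

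$$(Gv)_j=d_j(v_j-v_0)+O(\sqrt\theta)\max_i|v_i-v_0|.$$

Hence $\max_i|v_i-v_0|\le C|Gv|$. With the sign condition on $m$, this gives $|m|\le C|Gm|$ in open steps. Since also $\|G\|_\infty\le1$, inequality (6) holds with a constant independent of $\theta$.

Form $E$ with $q$ in place of $x$, and put $E'=E-\epsilon\mu_0m_0^2$. The spectrum of $G$ lies in $[0,1]$. The conductances and the masses of the non-hub classes are bounded above, and all masses are bounded below. Consequently

$$|s|^2/C\le E'\le C|z|^2 .$$

Fix $k\ge0$, and let $l+1$ be the hub's first reset time after $k$, with $l=\infty$ allowed. Up to time $l$, $|m_0|$ does not decrease. By (3), $E'$ therefore drops by at least $D_j/C$ at every step $k\le j<l$. This gives

$$\sum_{k\le j<l}D_j\le C|z^k|^2,\qquad |s^j|\le C|z^k|\quad(k\le j\le l).$$

If $k<l<\infty$, identity (5) then gives $|z^{l-1}|\le C|z^k|$. One step enlarges $|z|$ by at most a constant factor, so $D_l+|z^{l+1}|^2\le C|z^k|^2$ for every finite $l\ge k$. At time $l+1$ we have $E=E'$, and (3) bounds $\sum_{j>l}D_j$ by $C|z^{l+1}|^2$.

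Together with (6), these bounds yield $\sum_{j\ge k}|z^j|^2\le C|z^k|^2$ for all $k\ge0$. Hence, for some $\varrho<1$ independent of $\theta$,

$$|z^k|\le C\sqrt\theta\,\varrho^{k-K}\qquad(k>K).$$

Since $\sum_I\mu_Is_I=0$, we have $|s_0^k|\le C\theta^2|z^k|$. As $m_0^{K+1}\ge0$, any later negative memory of the hub has modulus at most $\sum_{k>K}|s_0^k|\le C\theta^{5/2}$. Therefore

$$\sum_{k>K}u_0^k\ge-C\sum_{i\ge1}\min\{\theta^{5/2},\varrho^i\}\ge-C\theta^{5/2}\ln(1/\theta)\ge-\theta^2 .$$

Lemma 3 gives convergence to consensus, and Lemma 5 completes the proof. ∎

### D. Analysis of Repeated UG Switching

Call a switching signal *of type* $(\tau,T_0,T_1)$ if it alternates forever between closed intervals of at most $\tau$ steps and open intervals of between $T_0$ and $T_1$ steps, starting with a closed interval. We allow $T_1=\infty$. Let $0=t_0<t_1<\cdots$ be the starting times of the closed intervals.

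**Theorem 1.** Let $\epsilon\in(0,1)$, $\kappa\in(0,1]$ and an integer $\tau\ge1$ be given. For every sufficiently small $h>0$ there is a connected unit-weight network with $h\eta_n(H)\le\kappa$, in which at most a fraction $\kappa$ of the agents is flexible, and there are $r>1$ and $T_0$ with the following properties. Let $f=0$, $m^0=0$ and $\lambda^0=(\rho+c)\mathbf 1$ with $c\ne0$.

1. If the switch is closed for the first $a$ steps, $1\le a\le\tau$, and open afterwards, then $\lambda^k\to(\rho+c')\mathbf 1$ with $c'/c\ge r$.
2. Under every signal of type $(\tau,T_0,\infty)$,
$$\frac{\lambda_i^{t_l}-\rho}{c}\ge\frac12\,r^l\qquad\text{for all }i\text{ and }l. \tag{11}$$

*Proof.* Fix a small $\theta$ and use the network of Subsection III-C. Put $r=1+h\theta^2$ and $\delta=h\theta^3\le1/2$. Part 1 is Lemma 6 after scaling by $c$.

More generally, suppose that a closed interval starts from a class-constant state that is $\delta$-near $c$. By Lemma 6, the subsequent open trajectory tends to $c'\mathbf 1$ with $c'/c\ge r$. By Lemma 3, after $k$ open steps $|x-c'\mathbf 1|+|z|\le C\varrho^k|c|$.

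When the switch closes again, each new memory is bounded by the preceding $|m_i|+|s_i|$. So for a sufficiently large $T_0$, the next closed interval starts $\delta$-near $c'$. Induction gives (11). ∎

**Corollary 1.** If edges and UG links may have positive weights, then for every $h_1,h_2>0$ and every $\tau$ there is a network with the following properties for $f=0$. Both fixed modes converge exponentially, and a periodic signal with dwell time at least $\tau$ in both modes produces unbounded MCs.

*Proof.* Take the network of Theorem 1 for $\epsilon=h_2/(h_1+h_2)$ and a small gain $h'$. Multiply all weights by $h'/(h_1+h_2)$, which reproduces the same system (1)–(2). Use closed intervals of length $\tau$ and open intervals of length $\max\{\tau,T_0\}$. ∎

The construction uses symmetry and delicate sign decisions. The next theorem shows that the instability is nevertheless robust.

**Theorem 2.** In Theorem 1, suppose that $h$ lies outside a countable set depending only on $\epsilon$. Then there are $r>1$, $\delta>0$ and $T_0$ such that every finite $T_1\ge T_0$ admits a number $\delta'>0$ with the following property. Inequality (11) holds for every initial state that is $\delta$-near $c$, every signal of type $(\tau,T_0,T_1)$, and every input with $\sup_k|f^k|\le\delta'|c|$.

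*Proof.* Exclude the roots of all nonzero polynomials with coefficients in $\mathbb Z[\epsilon]$. We use the time origin of Subsection III-C and the unscaled variables of (1). For each $a\le\tau$, consider the nominal trajectory with $x^{-a}=\mathbf 1$, $m^{-a}=0$ and $f=0$.

*No nominal error vanishes after time $-a$.* Hold the graph and the reset pattern fixed, and regard $h$ as an indeterminate. Each $s_i^k$ is then a polynomial in $h$ over $\mathbb Z[\epsilon]$. All flexible agents have their first reset at time $0$, so

$$x^k=\mathbf 1-h\alpha_kB\mathbf 1+O(h^2),\qquad\alpha_k>0\ \text{ for }k>-a.$$

Thus $s_i^k=-h+O(h^2)$ for a flexible agent in a closed step, and $s_i^k=h^2\alpha_k(LB\mathbf 1)_i+O(h^3)$ otherwise. Every flexible agent has a hub neighbor, and every hub agent has a flexible neighbor, so $(LB\mathbf 1)_i\ne0$. The polynomials are nonzero and hence do not vanish at our $h$.

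On any finite horizon, the trajectory therefore depends continuously on the initial state and on $f$ at the nominal data. The hub agents' first reset decision is harmless, since their nominal $s^{-a}$ and $m^{-a}$ are both zero.

*Choice of constants.* Put $r=1+h\theta^2/2$. With $C$ from (4), choose $K_1\ge0$ so that all nominal trajectories satisfy

$$\min_ix_i^{K_1}-C|z^{K_1}|>r,\qquad|z^{K_1}|<1. \tag{12}$$

By continuity there is $\delta\le1/2$ such that (12) also holds for all initial states $\delta$-near $1$ and all inputs with $\sup|f|\le\delta$. We may also require that the flexible agents still reset at time $0$.

Consider a weak open trajectory that satisfies the sign condition of Lemma 3 and the non-strict form of (12). By (4) it has a limit $c'\mathbf 1$ with $c'\ge r$. Moreover, there is $T_0>K_1$, common to all such trajectories, with

$$|x^T-c'\mathbf 1|_\infty+|m^{T-1}|_\infty+|s^{T-1}|_\infty\le\delta/2\qquad(T\ge T_0). \tag{13}$$

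*Return to the neighborhood.* We claim that, for sufficiently small $\sup|f|$, an open interval of length $T\in[T_0,T_1]$ ends $\delta$-near some $c'\ge r$. Otherwise there are counterexamples with $\sup|f|\to0$ and with the same $a$ and $T$. Continue them with the switch left open and pass to a pointwise convergent subsequence.

From time $0$ the limit is a weak open trajectory. It satisfies the sign condition, because the flexible agents have $m_i^0=0$. Hence (13) holds for the limit. Whatever resets occur at time $T$, all late members of the subsequence are then $\delta$-near $c'$, which is a contradiction.

Scaling and induction now give (11). The input bound remains valid because $|c|$ increases. ∎

**Remark 1.** For $\epsilon<1/2$ we have $h_2<h_1$, so these examples satisfy the MC gain conditions of [2] in both modes. They do not contradict its fixed-mode statements. If the estimator output has a bound independent of the initial MCs, Theorem 2 applies to the complete scheme whenever $|c|$ is large enough.

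### E. Analysis of Safe Gains for A Given Network

**Theorem 3.** Suppose that $f=0$, $m^0=0$, $h\eta_n(H)\le1/2$, $\epsilon\le1/e$ and

$$32\,n^{3/2}\epsilon\ln(1/\epsilon)\le h^2\eta_2(L)\,\eta_1(H). \tag{14}$$

Then $|x^k|\le2|x^0|$ under every switching signal. If infinitely many steps are closed, then $\lambda^k\to\rho\mathbf 1$.

*Proof.* Put $\gamma_0=h\eta_2(L)$, $\gamma_1=h\eta_1(H)$, $\alpha=\gamma_0/(4n)$ and $\zeta=2\sqrt n\,\epsilon$. By (14), $\epsilon\le\alpha$ and $\zeta\le1/2$.

Consider two consecutive open steps. An agent that does not reset has $u_i^+=((I-hL)u)_i+\epsilon s_i$. An agent that resets has $|u_i^+|\le|s_i^+-s_i|=|(hLu)_i|$. Since $u$ has a nonpositive and a nonnegative entry, its component $u^\perp$ orthogonal to $\mathbf 1$ satisfies $|u^\perp|^2\ge|u|^2/n$. Using $(1-t)^2+t^2\le1-t$ on $[0,1/2]$, we obtain

$$|u^+|\le\big(|u|^2-\gamma_0|u^\perp|^2\big)^{1/2}+\epsilon|u|\le(1-\alpha)|u|. \tag{15}$$

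Let $R$ be the maximum of $|x^k|$ on a finite horizon. Since its last reset, an agent has moved monotonically by at least $|m_i^k|$, so $|m_i^k|\le2R$. Thus $\epsilon|m^k|\le\zeta R$ and $\epsilon|m^k|\le|u^k|\le R$.

By (15), the sum of $\epsilon|m^k|$ over one closed step and all open steps immediately after it is at most

$$R\Big(\zeta+\sum_{j\ge0}\min\{\zeta,(1-\alpha)^j\}\Big)\le R\zeta\Big(2+\frac{\ln(e/\zeta)}\alpha\Big)\le\frac{2R\zeta\ln(1/\epsilon)}\alpha\le\frac{\gamma_1R}2 .$$

The same bound holds for an initial open interval.

In the recursion $x^{k+1}=(I-hL-hg_kB)x^k+\epsilon m^k$, the matrix has norm at most $1-\gamma_1g_k$. If $n_k$ is the number of closed steps before time $k$, induction gives

$$|x^k|\le(1-\gamma_1)^{n_k}|x^0|+R/2 .$$

Hence $R\le2|x^0|$ on every horizon.

Every agent resets infinitely often, because otherwise it would move monotonically with speed bounded away from zero. The estimates can therefore be restarted at a late time with any $R>\limsup|x^k|$. When $n_k\to\infty$, they give $\limsup|x^k|\le R/2$, so this limit superior is zero. ∎

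## IV. Some Comparison Cases

The following cases locate the source of the instability. They are analytical, and $f=0$ throughout.

### A. Case 1. The Proportional Protocol

For $\epsilon=0$ and $h\eta_n(H)<2$, open steps do not increase $|x|$, and closed steps contract it by a fixed factor. This protocol meets the objective on every such network, including those of Theorem 1. Zero is thus the only gain ratio that is safe for all networks.

### B. Case 2. Long Connections

Let $h\eta_n(H)<2$ and $\epsilon\in(0,1)$. By Lemma 3, an open interval of any length multiplies $|x|+|m|$ by at most $C$. A closed interval of length $a$ multiplies it by at most $C\varrho^a$. Sufficiently long connections therefore restore convergence. Corollary 1 shows that the required length must depend on the network, and Theorem 1 shows that longer pauses cannot replace it.

### C. Case 3. Resetting Before The Overshoot

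Suppose that $h(\deg_i+2)\le1$ for all $i$. Let agent $i$ additionally clear $m_i^k$, before moving, whenever

$$h(\deg_i+2)\,|s_i^k+\epsilon m_i^k|>|s_i^k| .$$

Then $x_i^{k+1}=x_i^k-\alpha_i^k\xi_i^k$ with $h\le\alpha_i^k\le1/(\deg_i+2)$, and the convex hull argument of [10], [11] applies.

Indeed, the update matrix is nonnegative with row sums at most $1$, and its diagonal and edge entries are at least $h$. At a closed step, the flexible rows have sums at most $1-h$. This deficit reaches all rows within $n-1$ further steps, so

$$|x^{k+n}|_\infty\le(1-h^n)|x^k|_\infty\qquad\text{whenever }g_k=1 .$$

This local modification meets the objective for every $\epsilon$. Its cost is a cap on the effective gain that the integrator can provide.

## V. Conclusions

Exponential convergence in both modes does not make the discrete-time PI+Reset MC loop safe under repeated UG switching. For every positive gain ratio, one-step overshoots can be chained so that short connections move the consensus away from the price. Without mismatch feedback, and under the respective bounds on $h$, the objective is recovered by a network-dependent bound on the ratio, by sufficiently long connections, or by resetting before the overshoot.

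The constructed networks are very large, and their growth factors are close to one. They rule out a network-independent guarantee, but do not show that typical microgrids are unstable. The smallest unstable network for a given ratio, and the best possible form of (14), remain undetermined.
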